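\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\hat{\rho}_{\lambda}}
\newcommand{\Epost}{\mathbb{E}_{\theta\sim\hat{\rho}_{\lambda}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sparse exponential weights for count response:\\ an elementary proof of the oracle inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts often have to be predicted from more features than there are observations. For this problem, Mai (2024) proposed exponential weights with a scaled Student prior and derived slow and fast sparsity oracle inequalities from PAC-Bayesian bounds. This paper gives a single short proof of these inequalities, with the same tuning parameters and the same rates. The Cauchy--Schwarz inequality bounds an exponential moment of the excess risk, and the results in expectation, in probability and for a posterior draw all follow from that bound. No Kullback--Leibler divergence, variational formula or union bound is used. For the fast rate with bounded loss, we assume the mean-square Lipschitz inequality that the original proof uses. We show by an example that the statement is false without it.
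\end{abstract}

\section{Introduction}
\label{sc_intro}

Regression with a count response is usually based on a Poisson or negative binomial model, with a mean that is the exponential of a linear predictor. When the dimension $d$ is larger than the sample size $n$, accurate prediction is still possible if the best predictor has only a small number $s^*$ of non-zero coefficients. In \cite{mai2024count}, the likelihood is replaced by a squared loss, and predictors are aggregated by exponential weights under the sparsity prior of \cite{dalalyan2012mirror}. The main result of that paper is an excess risk of order $s^*\log(n\sqrt d/s^*)/n$, obtained without knowing $s^*$. It is accompanied by a slow rate under weaker assumptions and by a fast rate for unbounded losses.

The usual route to such results is the PAC-Bayesian one \cite{catonibook,zhang2006,alquier2024user}. To get a bound in probability, one compares the empirical and true risks in both directions through the Donsker--Varadhan formula, joins the two comparisons by a union bound, and estimates the Kullback--Leibler divergence from an auxiliary distribution to the prior. In \cite{mai2024count} this is done once for each of the three theorems, with separate arguments for the bounds in expectation and for a posterior draw. The divergence estimate and the general fast-rate bound in expectation are quoted from other papers. The recent general theorem of \cite{wang2026} uses the same two-sided scheme. The leave-one-out argument of \cite{hogsgaard2026} avoids Bernstein's condition, but it needs a strongly convex loss and gives bounds in expectation only.

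A second route writes a posterior probability as a ratio, and treats separately the event on which the denominator is small \cite{ghosal2000,shen2001}. It is applied to Gibbs posteriors in \cite{syring2023}, where that event is shown to have polynomially small probability. Negative moments of the denominator are used to bound the probability of this event in \cite{jiang2014}, and a related inverse-moment inequality is in \cite{audibert2011}. Square roots of the numerator are central to \cite{walker2004}. Within PAC-Bayesian theory, H\"older's inequality replaces the variational formula in \cite{begin2016,alquier2018}.

Our proof uses these classical ingredients, and our contribution is to combine them so that no exceptional event or auxiliary distribution is needed. A posterior exponential moment of the excess risk is a ratio $N/Z$. Both $\E N$ and $\E Z^{-1}$ are easy to bound, and
\[
\E\sqrt{N/Z}\le\sqrt{\E N\;\E Z^{-1}} .
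\]
The result is an exponential stochastic inequality in the sense of \cite{grunwald2020}, so it contains the bounds in expectation and in probability together. The prior enters only through the mass of one Euclidean ball, which we estimate directly. Each of the three theorems of \cite{mai2024count} then takes a few lines, and no result is imported from the works above.

One hypothesis needs attention. The Lipschitz assumption in \cite{mai2024count} is printed for first moments, whereas the proof of the fast rate for bounded loss uses it for second moments. We prove that theorem with the second-moment inequality made explicit, and we show that it is false with the first-moment inequality alone. The other two theorems are proved under their printed assumptions.

Section \ref{sc_problem} recalls the problem and the estimator, Section \ref{sc_theory} states the results, and Section \ref{sc_conclusion} concludes. All proofs are in Appendix \ref{sc_proofs}.

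\section{Problem and method}
\label{sc_problem}

\subsection{Problem statement}

Let $(Y,X),(Y_1,X_1),\dots,(Y_n,X_n)$ be i.i.d.\ pairs in $\mathbb{N}\times\mathbb{R}^d$, of which the last $n$ are observed. The loss, the risk and the empirical risk of $\theta\in\mathbb{R}^d$ are
\[
\ell_i(\theta)=\bigl(Y_i-e^{X_i^\top\theta}\bigr)^2,
\qquad R(\theta)=\E\,\ell_1(\theta),
\qquad r_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta).
\]
Let $\theta^*$ minimize $R$, with $R^*=R(\theta^*)<\infty$, and suppose that $s^*=\|\theta^*\|_0$ satisfies $1\le s^*<n<d$. We denote the excess loss and the excess risk by
\[
\Delta_\theta=\bigl(Y-e^{X^\top\theta}\bigr)^2-\bigl(Y-e^{X^\top\theta^*}\bigr)^2,
\qquad
D(\theta)=\E\Delta_\theta=R(\theta)-R^*\ge0 .
\]
The Euclidean norm is written $\|\cdot\|$.

\subsection{A sparse EWA approach}

Fix $C_1,\varsigma,\lambda>0$ and let $\Theta=\{\theta:\|\theta\|_1\le C_1\}$. The prior and the Gibbs posterior, or exponentially weighted aggregate (EWA), are the probability distributions on $\Theta$ with densities
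\[
\pi(\theta)\propto\prod_{j=1}^d(\varsigma^2+\theta_j^2)^{-2},
\qquad
\post(\theta)\propto e^{-\lambda r_n(\theta)}\pi(\theta).
\]

\section{Theoretical results}
\label{sc_theory}

\subsection{Assumptions}

The following five conditions are those of \cite{mai2024count}. All constants are positive and finite, and each inequality involving $\theta$ is required for every $\theta\in\Theta$.

\begin{assume}[bounded loss]\label{as_bounded}
$|\Delta_\theta|\le C$ almost surely.
\end{assume}

\begin{assume}[random design]\label{as_design}
$\E\|X\|\le C_{\rm x}$.
\end{assume}

\begin{assume}[Lipschitz]\label{as_lip}
$\E|\Delta_\theta|\le C_L\,\E|X^\top(\theta-\theta^*)|$.
\end{assume}

\begin{assume}[Bernstein's condition]\label{as_bern}
$\E|X^\top(\theta-\theta^*)|^2\le K D(\theta)$.
\end{assume}

\begin{assume}[heavy-tailed loss]\label{as_heavy}
$\E|\Delta_\theta|^k\le \frac{k!}{2}H_1H_2^{k-2}D(\theta)$ for all integers $k\ge2$.
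\end{assume}

The mean-square form of Assumption \ref{as_lip} is
\begin{equation}
\label{eq_lip2}
\E\Delta_\theta^2\le C_L\,\E|X^\top(\theta-\theta^*)|^2,\qquad\theta\in\Theta .
\end{equation}
This inequality, with this constant, is the one used to bound the variance in the proof of \cite[Theorem 3.2]{mai2024count}. If $|\Delta_\theta|\le L_0|X^\top(\theta-\theta^*)|$ almost surely, as happens when $Y$ and $X$ are bounded, then both forms hold with $C_L=\max(L_0,L_0^2)$.

Throughout the paper we take, as in \cite{mai2024count},
\begin{equation}
\label{eq_standing}
\varsigma=(C_LC_{\rm x}n\sqrt d)^{-1}
\qquad\text{and suppose that}\qquad
\|\theta^*\|_1\le C_1-2d\varsigma .
\end{equation}
We also put $L=s^*\log(n\sqrt d/s^*)$ and let $\varepsilon\in(0,1)$ be arbitrary.

\subsection{A general bound}

All the rates come from the next proposition. Let $\phi(x)=e^x-1-x$.

\begin{prop}
\label{prop_general}
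Let Assumptions \ref{as_design} and \ref{as_lip} hold and put $\eta=\lambda/n$. Suppose that, for some $b\ge0$,
\begin{equation}
\label{eq_moment}
\E\,\phi(\eta|\Delta_\theta|)\le\frac{\eta D(\theta)}{2}+\frac bn,\qquad\theta\in\Theta .
\end{equation}
Then
\begin{equation}
\label{eq_general}
\E\,\Epost\, e^{\lambda[D(\theta)-\xi]/4}\le1,
\qquad\text{where}\quad
\xi=\frac6n+\frac{8s^*\log\bigl(\frac{C_1}{s^*\varsigma}\bigr)+4b+1}{\lambda}.
\end{equation}
Consequently $\E\,\Epost D(\theta)\le\xi$, and with probability at least $1-\varepsilon$,
\[
\Epost D(\theta)\le\xi+\frac4\lambda\log\frac1\varepsilon .
\]
The last bound also holds for $D(\theta)$ itself when $\theta$ is drawn from $\post$, the probability being taken over the sample and the draw.
\end{prop}

Theorems \ref{thm_slow}, \ref{thm_fast} and \ref{thm_heavy} below correspond to the theorems with the same numbers in \cite{mai2024count}. In each of them the bound in probability is also valid for a single draw from $\post$.

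\subsection{Slow rates}

For a bounded loss, condition \eqref{eq_moment} holds at $\lambda=\sqrt n$ with $b=C^2$ as soon as $n\ge C^2$.

\begin{theorem}
\label{thm_slow}
Let Assumptions \ref{as_bounded}, \ref{as_design} and \ref{as_lip} hold, and let $\lambda=\sqrt n$. There is a constant $\mathcal{C}_1$, determined by $C,C_1,C_{\rm x},C_L$, such that
\[
\E\,\Epost[R(\theta)]-R^*\le\mathcal{C}_1\frac{s^*\log(n\sqrt d/s^*)}{\sqrt n}
\]
and, with probability at least $1-\varepsilon$,
\[
\Epost[R(\theta)]-R^*\le\frac{\mathcal{C}_1s^*\log(n\sqrt d/s^*)+4\log(1/\varepsilon)}{\sqrt n}.
\]
\end{theorem}

\subsection{Fast rates}

Under Bernstein's condition we can take $\lambda$ of order $n$ and $b=0$. This gives the main theorem. Write $C_{K,C}=\max(2C_LK,C)$.

\begin{theorem}
\label{thm_fast}
Let Assumptions \ref{as_bounded}--\ref{as_bern} and \eqref{eq_lip2} hold, and let $\lambda=n/C_{K,C}$. There is a constant $\mathcal{C}_2$, determined by $K,C,C_1,C_{\rm x},C_L$, such that
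\[
\E\,\Epost[R(\theta)]-R^*\le\mathcal{C}_2\frac{s^*\log(n\sqrt d/s^*)}{n}
\]
and, with probability at least $1-\varepsilon$,
\[
\Epost[R(\theta)]-R^*\le\frac{\mathcal{C}_2s^*\log(n\sqrt d/s^*)+4C_{K,C}\log(1/\varepsilon)}{n}.
\]
\end{theorem}

\begin{rmk}
The shorter proof does not worsen the leading constant. The coefficient of $s^*\log(C_1/(s^*\varsigma))/\lambda$ in \eqref{eq_general} is $8$, while the proof of the bound in probability in \cite{mai2024count} gives $16$.
\end{rmk}

The statement in \cite{mai2024count} lists only Assumptions \ref{as_bounded}--\ref{as_bern}, and its proof treats \eqref{eq_lip2} as a consequence of Assumption \ref{as_lip}. The next result shows that no proof can work from those four assumptions alone. It is not needed for any of the upper bounds.

\begin{prop}
\label{prop_counter}
Let $C=40$, $C_{\rm x}=1$, $C_L=30$, $K=8$ and $C_1=2$. For every sufficiently large integer $m$, with $n=m^3$ and $d=n+1$, there is a distribution with a unique risk minimizer and $s^*=1$ that satisfies Assumptions \ref{as_bounded}--\ref{as_bern} and \eqref{eq_standing}, and for which, whatever $\lambda>0$,
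\[
\mathbb{P}\Bigl\{\Epost[R(\theta)]-R^*\ge\frac{n^{-2/3}}{200}\Bigr\}\ge\frac17 .
\]
\end{prop}

Here the five constants are fixed and $L/n$ is of order $(\log n)/n$. Hence both conclusions of Theorem \ref{thm_fast} fail for large $m$, the second one with $\varepsilon=1/10$.

\begin{rmk}
The exponent $2/3$ is the correct one under Assumptions \ref{as_bounded}--\ref{as_bern} alone. They give $\E\Delta_\theta^2\le C\,\E|\Delta_\theta|\le CC_L\sqrt{KD(\theta)}$. For $\lambda=n^{2/3}/C$, the inequality $\phi(x)\le x^2$ on $[0,1]$ therefore yields
\[
\E\,\phi(\eta|\Delta_\theta|)\le\eta^2CC_L\sqrt{KD(\theta)}\le\frac{\eta D(\theta)}2+\frac{C_L^2K}{2Cn},
\]
and Proposition \ref{prop_general} bounds the excess risk by a constant times $L/n^{2/3}$ in expectation.
\end{rmk}

\subsection{Fast rate with heavy-tailed loss}

Proposition \ref{prop_general} does not require a bounded loss, so the same argument covers Assumption \ref{as_heavy}.

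\begin{theorem}
\label{thm_heavy}
Let Assumptions \ref{as_design}, \ref{as_lip} and \ref{as_heavy} hold, and let $\lambda=n/(H_1+2H_2)$. There is a constant $\mathcal{C}_3$, determined by $C_1,C_{\rm x},C_L,H_1,H_2$, such that with probability at least $1-\varepsilon$,
\[
\Epost[R(\theta)]-R^*\le\frac{\mathcal{C}_3s^*\log(n\sqrt d/s^*)+4(H_1+2H_2)\log(1/\varepsilon)}{n}.
\]
Moreover, $\E\,\Epost[R(\theta)]-R^*\le\mathcal{C}_3s^*\log(n\sqrt d/s^*)/n$.
\end{theorem}

\section{Conclusion}
\label{sc_conclusion}

The oracle inequalities for sparse exponential weights with a count response follow from a moment bound for one observation and the prior mass of one ball, joined by the Cauchy--Schwarz inequality. The slow, fast and heavy-tailed cases differ only in how the moment bound is checked.

Our results concern the posterior average of the risk and the risk of a posterior draw. We do not claim the corollaries of \cite{mai2024count} on the risk of the posterior mean of $\theta$. They are deduced there from convexity of the loss, but $t\mapsto(y-e^t)^2$ is not convex when $y>0$, so they would need a further argument.

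\appendix
\section{Proofs}
\label{sc_proofs}

\subsection{Proof for the general bound}

\begin{proof}[\bf Proof of Proposition \ref{prop_general}]
\textit{Step 1, moments of the weights.}
Let $w(\theta)=e^{-\lambda[r_n(\theta)-r_n(\theta^*)]}$. The exponential series shows that $e^{\pm x}\le1\pm x+\phi(|x|)$ for real $x$. By independence, \eqref{eq_moment} and $1+x\le e^x$,
\begin{equation}
\label{eq_weights}
\E\,w(\theta)=\bigl(\E e^{-\eta\Delta_\theta}\bigr)^n\le e^{\,b-\lambda D(\theta)/2},
\qquad
\E\,w(\theta)^{-1}=\bigl(\E e^{\eta\Delta_\theta}\bigr)^n\le e^{\,b+3\lambda D(\theta)/2}.
\end{equation}

\noindent\textit{Step 2, the Cauchy--Schwarz inequality.}
Let $B=\{\theta:\|\theta-\theta^*\|\le2\varsigma\sqrt d\}$, which lies in $\Theta$ by Lemma \ref{lem_prior} below. On $B$, Assumptions \ref{as_design} and \ref{as_lip} give $D(\theta)\le C_LC_{\rm x}\|\theta-\theta^*\|\le2/n$. Put
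\[
Z=\int w\dd\pi,\qquad N=\int e^{\lambda D/2}w\dd\pi,
\qquad\text{so that}\qquad \Epost e^{\lambda D(\theta)/2}=\frac NZ .
\]
By Cauchy--Schwarz, $\pi(B)^2\le Z\int_Bw^{-1}\dd\pi$. Tonelli's theorem and \eqref{eq_weights} thus give
\[
\E N\le e^b,\qquad
\E Z^{-1}\le\frac{1}{\pi(B)^2}\int_B\E\,w^{-1}\dd\pi\le\frac{e^{\,b+3\lambda/n}}{\pi(B)} .
\]
Applying Cauchy--Schwarz under $\post$ and then under the law of the sample, we obtain
\[
\E\,\Epost e^{\lambda D(\theta)/4}
\le\E\sqrt{N/Z}
\le\sqrt{\E N\;\E Z^{-1}}
\le\frac{e^{\,b+3\lambda/(2n)}}{\sqrt{\pi(B)}}
\le e^{\lambda\xi/4},
\]
where the last step uses Lemma \ref{lem_prior} and $2\log(4/3)<1$. This is \eqref{eq_general}.

Jensen's inequality turns \eqref{eq_general} into the bound in expectation, and Markov's inequality turns it into the bound for a draw. Jensen's inequality under $\post$ also gives $\E\exp\{\lambda[\Epost D(\theta)-\xi]/4\}\le1$, and Markov's inequality then bounds the posterior average.
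\end{proof}

It remains to express $\xi$ in terms of $L$. Since $1\le s^*<n<d$, we have $L\ge s^*\log\sqrt3\ge s^*/2\ge1/2$. Also $s^*\log(C_1/(s^*\varsigma))=L+s^*\log(C_1C_LC_{\rm x})$. Therefore
\begin{equation}
\label{eq_rate}
\xi\le\bigl(10+16|\log(C_1C_LC_{\rm x})|+8b+12\eta\bigr)\frac L\lambda .
\end{equation}
In view of Proposition \ref{prop_general} and \eqref{eq_rate}, each theorem follows once \eqref{eq_moment} is checked.

\subsection{Proof for slow rate}

\begin{proof}[\bf Proof of Theorem \ref{thm_slow}]
If $C>\sqrt n$, then $D\le C\le C^2/\sqrt n\le 2C^2L/\sqrt n$ on $\Theta$ and there is nothing to prove. Otherwise $\eta|\Delta_\theta|\le C/\sqrt n\le1$. As $\phi(x)\le x^2$ on $[0,1]$, condition \eqref{eq_moment} holds with $b=C^2$, and $\eta\le1$ in \eqref{eq_rate}.
\end{proof}

\subsection{Proof for fast rate}

\begin{proof}[\bf Proof of Theorem \ref{thm_fast}]
Here $\eta=1/C_{K,C}$, so $\eta|\Delta_\theta|\le1$ and $\eta C_LK\le1/2$. By \eqref{eq_lip2} and Assumption \ref{as_bern},
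\[
\E\,\phi(\eta|\Delta_\theta|)\le\eta^2\,\E\Delta_\theta^2\le\eta^2C_LKD(\theta)\le\frac{\eta D(\theta)}2 ,
\]
which is \eqref{eq_moment} with $b=0$.
\end{proof}

\subsection{Proof for fast rate with heavy-tailed loss}

\begin{proof}[\bf Proof of Theorem \ref{thm_heavy}]
Here $\eta=1/(H_1+2H_2)$. Summing the bounds of Assumption \ref{as_heavy},
\[
\E\,\phi(\eta|\Delta_\theta|)=\sum_{k\ge2}\frac{\eta^k\,\E|\Delta_\theta|^k}{k!}
\le\frac{\eta^2H_1D(\theta)}{2(1-\eta H_2)}
=\frac{H_1}{H_1+H_2}\cdot\frac{\eta D(\theta)}2 ,
\]
so \eqref{eq_moment} holds with $b=0$.
\end{proof}

\subsection{Lemma}

The following estimate replaces the Kullback--Leibler computation of \cite{dalalyan2012mirror}. The idea of translating the prior by $\theta^*$, at the cost of a factor $\prod_j(1+|\theta_j^*|/\varsigma)^4$, comes from that paper.

\begin{lemma}
\label{lem_prior}
Under \eqref{eq_standing}, the ball $B=\{\theta:\|\theta-\theta^*\|\le2\varsigma\sqrt d\}$ is contained in $\Theta$, and
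\[
\pi(B)\ge\frac34\Bigl(\frac{s^*\varsigma}{C_1}\Bigr)^{4s^*}.
\]
\end{lemma}

\begin{proof}
On $B$ we have $\|\theta-\theta^*\|_1\le\sqrt d\,\|\theta-\theta^*\|\le2d\varsigma$, so $B\subset\Theta$. Hence $\pi(B)\ge\mu(B)$, where $\mu$ is the probability distribution on all of $\mathbb{R}^d$ with density proportional to $\prod_j(\varsigma^2+u_j^2)^{-2}$.

The substitution $t\mapsto1/t$ shows that $\int_{\mathbb R} t^2(1+t^2)^{-2}\dd t=\int_{\mathbb R}(1+t^2)^{-2}\dd t$. So each coordinate has second moment $\varsigma^2$ under $\mu$, and Markov's inequality gives $\mu\{\|u\|\le2\varsigma\sqrt d\}\ge3/4$. By the triangle inequality in the plane,
\[
\sqrt{\varsigma^2+(u_j+\theta_j^*)^2}\le\sqrt{\varsigma^2+u_j^2}+|\theta_j^*|
\le\sqrt{\varsigma^2+u_j^2}\,\Bigl(1+\frac{|\theta_j^*|}{\varsigma}\Bigr).
\]
Substitute $\theta=\theta^*+u$, and apply the arithmetic--geometric mean inequality to the $s^*$ factors that differ from $1$. This gives
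\[
\mu(B)\ge\frac34\prod_{j=1}^d\Bigl(1+\frac{|\theta_j^*|}{\varsigma}\Bigr)^{-4}
\ge\frac34\Bigl(\frac{s^*\varsigma}{s^*\varsigma+\|\theta^*\|_1}\Bigr)^{4s^*},
\]
and $s^*\varsigma+\|\theta^*\|_1\le C_1$ by \eqref{eq_standing}.
\end{proof}

The proofs of Theorems \ref{thm_slow}--\ref{thm_heavy} are now complete.

\subsection{Proof for the counterexample}

The example has a bounded conditional mean and a large conditional variance. This is a known obstruction to fast rates in least squares regression; see \cite[Appendix A]{audibert2011}.

\begin{proof}[\bf Proof of Proposition \ref{prop_counter}]
Let $v_1,\dots,v_d$ be the canonical basis and $\theta^*=v_1$. Let $X=v_J/m$, where $\mathbb{P}(J=1)=1-n^{-2}$ and $\mathbb{P}(J=j)=n^{-3}$ for $2\le j\le d$. Given $X$, let $Y=m$ with probability $e^{X^\top\theta^*}/m$, and $Y=0$ otherwise. This is well defined for $m\ge2$.

\medskip
\noindent\textit{Step 1, checking the assumptions.}
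Write $t=X^\top\theta$ and $t^*=X^\top\theta^*$. Since $\E(Y\mid X)=e^{t^*}$, we have $R(\theta)-R(\theta^*)=\E(e^t-e^{t^*})^2$, so $\theta^*$ is the unique minimizer. For $\theta\in\Theta$ we have $|t|,|t^*|\le1$ and $|t-t^*|\le3/m$. By the mean value theorem,
\[
D(\theta)\ge e^{-2}\,\E(t-t^*)^2,
\qquad
|\Delta_\theta|=|e^t-e^{t^*}|\,|e^t+e^{t^*}-2Y|\le2e(e+Y)|t-t^*| .
\]
The first inequality gives Assumption \ref{as_bern}, as $e^2<8$. The second gives $|\Delta_\theta|\le6e(1+e/2)<40$ and $\E(|\Delta_\theta|\mid X)\le4e^2|t-t^*|\le30|t-t^*|$, hence Assumptions \ref{as_bounded} and \ref{as_lip}. Finally, $\|X\|\le1$ and $2d\varsigma=\sqrt d/(15n)\le1$, which give Assumption \ref{as_design} and \eqref{eq_standing}.

\medskip
\noindent\textit{Step 2, the lower bound.}
Let $A$ be the event that $X_i=v_1/m$ for all $i$ and that $\bar Y=n^{-1}\sum_iY_i\le1$. The first requirement has probability at least $1-1/n$. Given it, $m^2\bar Y$ is binomial with parameters $m^3$ and $e^{1/m}/m$, so it has mean $m^2+m+O(1)$ and variance $m^2(1+o(1))$. By the central limit theorem, $\mathbb{P}(A)\to\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function.

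On $A$, the empirical risk equals $(e^{\theta_1/m}-\bar Y)^2$ plus a term that does not depend on $\theta$, and so it increases with $\theta_1\ge0$. With the other coordinates fixed, the posterior density, extended by zero outside $\Theta$, is therefore non-increasing in $\theta_1\ge0$. It follows that
\[
\post\{1/2<\theta_1<3/2\}\le2\,\post\{0\le\theta_1\le1/2\},
\]
and thus $\post\{|\theta_1-1|\ge1/2\}\ge1/3$. On this last set, Assumption \ref{as_bern} gives
\[
D(\theta)\ge\frac{\mathbb{P}(J=1)}{8}\cdot\frac1{4m^2}\ge\frac1{64m^2}.
\]
Hence $\Epost D(\theta)\ge n^{-2/3}/192$ on $A$.
\end{proof}

\end{document}
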